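\documentclass[english]{article}
\usepackage[margin=1.1in,letterpaper]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\btw}[1]{\langle #1\rangle}

\title{Surrogates, Monte Carlo, or Both?\\ Optimal Wasserstein Exponents for Propagating Uncertainty through Smooth Responses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Surrogate modeling and Monte Carlo sampling are the two standard ways of computing the output distribution of an expensive simulator. We study how accurately any adaptive randomized method can compute this distribution from $n$ evaluations. The input is an $m$-dimensional latent variable with a known law, which is either standard Gaussian or has a density bounded above and below on a cube. The response lies in the unit ball of the H\"older space $C^r$, $r\ge1$, and the error is the expected Wasserstein distance $W_p$, $1\le p<\infty$. For a scalar response we prove that the minimax error is $n^{-\alpha}$ up to logarithmic factors, where
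\[
\alpha=\frac rm+\min\Big\{\frac1p,\ \frac12\Big(1-\frac rm\Big)_+\Big\}.
\]
Thus randomization improves on the exponent of the best deterministic surrogate exactly when $r<m$. For $q\ge2$ outputs, provided that $p\le q/2$ or $r\ge m/q$, the exponent is $\max\{r/m,1/q\}$, which is attained by a surrogate alone or by Monte Carlo alone. The upper bound rests on a new surrogate whose errors rarely cross levels of low output density. The lower bounds use smooth staircases with many distinct plateaus.
\end{abstract}

\noindent\textbf{MSC codes:} 65C05, 65Y20, 65D15, 41A25, 14P10

\section{Introduction}\label{sec:intro}

Propagating a random input through a computational model is a basic task of uncertainty quantification (UQ). One usually wants the whole output distribution, and the cost is dominated by the number of model runs. Monte Carlo sampling spends these runs on independent outputs. Surrogate methods, such as polynomial chaos expansions (PCE)~\cite{XK}, spend them on a cheap approximation of the model and then report the output distribution of that approximation.

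Surrogates deteriorate as the input dimension grows, so they are often preceded by dimensionality reduction. In PCE-Net, Fink Shustin et al.~\cite{PCENet} encode the input as an approximately Gaussian latent variable, fit a PCE in the latent space, and encourage its moments to match the data by a maximum mean discrepancy (MMD) penalty. They assess the result by the Wasserstein distance between output distributions. This raises a question about the limits of all such methods. \emph{Suppose that the dimensionality reduction is perfect. How well can the output distribution be learned from $n$ runs, and is a surrogate the right way to learn it?}

As an example, take a latent dimension of six, as in the PDE experiments of~\cite{PCENet}, and a scalar response with two bounded derivatives. In the worst case, a deterministic surrogate has $W_1$ error of order $n^{-1/3}$ and Monte Carlo has error of order $n^{-1/2}$. Combining them gives the \emph{mean} with error $n^{-5/6}$, which is optimal by a theorem of Bakhvalov~\cite{Bak}. We show that the optimal error for the \emph{distribution} is of order $n^{-2/3}$. If a second output is added, the optimal exponent falls back to $1/2$.

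In our set-up the physical input is $D(Z)\in\R^d$, where the decoder $D$ and the law $\lambda$ of $Z\in\R^m$ are known. We write $F$ for the simulator composed with $D$, and we assume that $F$ has smoothness $r\ge1$ and takes values in $\R^q$. The target is the law $\mu$ of $F(Z)$. For Gaussian $\lambda$, or a density bounded above and below on a cube, we find the optimal exponent in every $W_p$, $p<\infty$, when $q=1$. For $q\ge2$ we find it when $p\le q/2$ or $r\ge m/q$. In particular, the exponent in $W_1$ is determined for all $m$, $q$ and $r\ge1$. Only evaluations of $F$ are counted as cost.

\paragraph{Outline} Section~\ref{sec:prelim} gives the assumptions, background and related work. Section~\ref{sec:method} presents the estimator and the two main theorems, and Section~\ref{sec:examples} gives examples. The upper and lower bounds are proved in Appendices~\ref{app:upper} and~\ref{app:lower}.

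\section{Preliminaries}\label{sec:prelim}

We first define the problem and then recall the tools that we use. The section ends with a discussion of prior work.

\paragraph{Notation} Lebesgue measure is written $|\cdot|$. For real $y,y'$ let $\btw{y,y'}=[\min(y,y'),\max(y,y'))$. We write $A\lesssim B$ if $A\le CB$, and $A\asymp B$ if also $B\lesssim A$. Constants depend only on $m,q,r,p$ and the density bounds below. For $q=1$, $G$ is the distribution function of $\mu$, and $g=G'$ is the density of the absolutely continuous part of $\mu$. The law $\mu$ may have atoms.

\subsection{Evaluation Complexity}

\begin{assumption}\label{as:input}
Either $\lambda$ has a density on $\Omega=[0,1]^m$ that lies between two positive constants (the cube case), or $\lambda=\mathcal N(0,I)$ on $\Omega=\R^m$.
\end{assumption}

\begin{assumption}\label{as:smooth}
Let $r\ge1$ and $\ell=\lceil r\rceil-1$. The response $F:\Omega\to\R^q$ belongs to the unit ball $\mathcal F$ of $C^r$. That is, its partial derivatives of orders $0,\dots,\ell$ are bounded by $1$, and those of order $\ell$ are $(r-\ell)$-H\"older with constant $1$.
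\end{assumption}

\begin{remark}
For $r=1$ these are bounded Lipschitz functions. No lower bound on $|\nabla F|$ and no regularity of $\mu$ is assumed.
\end{remark}

A \emph{method} evaluates $F$ at no more than $n$ points and returns a probability measure $\hat\mu$. Each point, and the output, may depend measurably on the earlier values and on a random seed. The minimax error is
\[
e_n=\inf_{\text{methods}}\ \sup_{F\in\mathcal F}\ \E\,W_p(\hat\mu,\mu),\qquad 1\le p<\infty .
\]
This covers any model trained on $n$ labeled inputs and any number of unlabeled ones.

For the empirical measure $\mu_n$ of $n$ independent samples from a law on the unit ball of $\R^q$, Theorem~1 of~\cite{FG} gives
\begin{equation}\label{eq:FG}
\E W_p^p(\mu_n,\mu)\lesssim n^{-p/q}\quad(p<q/2),\qquad
\E W_p^p(\mu_n,\mu)\lesssim n^{-p/q}\log(1+n)\quad(p=q/2).
\end{equation}

\subsection{Piecewise Polynomial Surrogates}\label{sec:poly}

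Divide $[0,1]^m$ into $N=h^{-m}$ cells of side $h$. On each cell, interpolate $F$ on a fixed tensor grid of $(\ell+1)^m$ nodes. The result $P$ is a multi-element PCE~\cite{WK}. For some $\eps_0\asymp N^{-r/m}$ it satisfies
\begin{equation}\label{eq:poly}
|F-P|\le\eps_0,\qquad \operatorname{Lip}(F-P)\le\eps_0/h\qquad\text{on each cell.}
\end{equation}
Indeed, the Taylor polynomial $T$ of degree $\ell$ satisfies bounds of this form, and $P-T$ is the interpolant of $F-T$. In the cube case, coupling $P(Z)$ with $F(Z)$ gives
\begin{equation}\label{eq:plug}
W_p(\operatorname{law}P(Z),\mu)\lesssim N^{-r/m}.
\end{equation}

\subsection{Semialgebraic Functions}\label{sec:semi}

A set is semialgebraic of \emph{complexity} at most $s$ if it is a Boolean combination of at most $s$ polynomial inequalities of degree at most $s$. The coefficients are unrestricted. The complexity of a map is that of its graph. We use three standard facts~\cite{vdD}.
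\begin{itemize}
\item A set defined by a fixed first-order formula from sets of bounded complexity has bounded complexity.
\item A subset of $\R$ of bounded complexity has boundedly many components.
\item After finitely many points are removed from its domain, a semialgebraic function of one variable is $C^1$, and is constant or strictly monotone, on each remaining interval.
\end{itemize}

\subsection{Related Prior Work}

The optimal randomized rate $n^{-r/m-1/2}$ for the mean, and the use of random bumps in lower bounds, are due to Bakhvalov~\cite{Bak}; see~\cite{Novak,KU} for the general theory. Blanchet et al.~\cite{BCLY} obtained minimax rates for moments of Sobolev functions. A single failure probability of a Lipschitz function is treated in~\cite{BCGM}, under an assumption on the level set.

For the whole distribution, the closest work is that of Sagiv~\cite{Sagiv}, who bounded Wasserstein errors by surrogate errors, as in~\eqref{eq:plug}. Density approximation by surrogates is studied in~\cite{DFS}. Control variates, multilevel corrections and surrogate-guided sampling for distribution functions and quantiles are established techniques~\cite{CGI,GNR,HKLNX}. To our knowledge, the minimax exponents below were not known.

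We borrow several further ideas. Monotone rearrangement is from~\cite{CFG}, and the median of independent estimates is from~\cite{NY}. Lemmas~\ref{lem:quant} and~\ref{lem:cheeger} are versions of inequalities used by Bobkov and Ledoux~\cite{BL}. Our staircase is a quantitative relative of Whitney's function with many critical values~\cite{Whitney}. Studying a $C^r$ function through the semialgebraic geometry of its local polynomials follows Yomdin~\cite{Yomdin}. The main new tool is Proposition~\ref{prop:surrogate}.

\section{Corrected Surrogates}\label{sec:method}

In this section we describe the estimator for a scalar response in the cube case, and then state the guarantees in general.

Estimates of $G$ need not be monotone. For a Borel function $H:[-1,1]\to\R$, put
\[
Q_H(u)=-1+|\{t\in[-1,1]:H(t)<u\}|,\qquad 0<u<1,
\]
and let $\mu_H$ be the law of $Q_H(U)$ for uniform $U$. Then $Q_G$ is the quantile function of $\mu$, so $\mu_G=\mu$. By coupling and by Fubini's theorem,
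\begin{equation}\label{eq:rearr}
W_p(\mu_H,\mu_{H'})\le\|Q_H-Q_{H'}\|_p,\qquad \|Q_H-Q_{H'}\|_1\le\int_{-1}^1|H-H'|\,dt .
\end{equation}

\paragraph{The distance $W_1$} Given any surrogate $Y$, let $D_t=\one\{F\le t\}-\one\{Y\le t\}$. With fresh samples $Z_i\sim\lambda$, set
\[
\hat G(t)=\lambda(Y\le t)+\frac1N\sum_{i=1}^N D_t(Z_i).
\]
This estimate is unbiased. Its variance is at most $v(t)/N$, where $v(t)=\lambda\{z:t\in\btw{Y(z),F(z)}\}$. Since $\int v\,dt=\|F-Y\|_{L^1(\lambda)}$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:w1}
\E W_1(\mu_{\hat G},\mu)\le\int_{-1}^1\sqrt{v(t)/N}\,dt\le\sqrt{2\|F-Y\|_{L^1(\lambda)}/N}.
\end{equation}

\paragraph{A surrogate that respects gaps} For $p>1$, the location of the variance matters. An error $e$ in $G(t)$ moves a quantile by roughly $e/g(t)$, so we want $v(t)$ to be small wherever $g(t)$ is small. A polynomial surrogate does not ensure this, since it can overshoot a local extremum of $F$ into a range where $\mu$ has little mass. The next result removes this defect at a logarithmic cost, without knowledge of $g$.

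\begin{proposition}\label{prop:surrogate}
Consider the cube case with $q=1$, and let $N,P$ be as in Section~\ref{sec:poly}. There is $\eps\asymp N^{-r/m}$, $\eps\ge\eps_0$, with the following property. For each $0<\eta\le\frac12$, a randomized procedure uses $O(N\log^m(1/\eta))$ evaluations of $F\in\mathcal F$ and returns a function $Y$ and a set $\Xi$ such that $|Y-F|\le\eps$, $\lambda(\Xi)\lesssim\eta$, and
\begin{equation}\label{eq:gap}
\E\,\lambda\{z\notin\Xi:\ t\in\btw{Y(z),F(z)}\}\lesssim\eps\,g(t)\qquad\text{for a.e. }t .
\end{equation}
\end{proposition}

Algorithm~\ref{alg} corrects this surrogate by sampling, with extra samples in the tails. For $1<p<2$ we run it with $p=2$.

\begin{algorithm}[ht]
\caption{Corrected surrogate for $W_p$, $p\ge2$}\label{alg}
\begin{algorithmic}
\STATE \textbf{Input:} a number of cells $N\ge2$. Set $\eta=N^{-p(1+r/m)}$ and $R=2\lceil p\rceil+1$.
\STATE \textbf{1.} Build $P$. Put $\tau(z)=\min\{\lambda(P\le P(z)),\lambda(P\ge P(z))\}$, $w=\max(\tau,\eps)$ and $\Lambda=\int w^{-1}d\lambda$.
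\STATE \textbf{2.} Independently for $j=1,\dots,R$:
\STATE \quad \textbf{(a)} build $(Y,\Xi)$ by Proposition~\ref{prop:surrogate};
\STATE \quad \textbf{(b)} draw $Z_1,\dots,Z_N$ independently from $d\lambda/(\Lambda w)$ and evaluate $F$ there;
\STATE \quad \textbf{(c)} set $\hat G_j(t)=\lambda(Y\le t)+\frac\Lambda N\sum_i w(Z_i)\one\{Z_i\notin\Xi\}D_t(Z_i)$.
\STATE \textbf{3.} Let $\hat G(t)$ be the median of the $\hat G_j(t)$, projected onto $[\lambda(P\le t-\eps),\lambda(P\le t+\eps)]$.
\RETURN $\hat\mu=\mu_{\hat G}$.
\end{algorithmic}
\end{algorithm}

\subsection{Theoretical Guarantees}

\begin{theorem}[One output]\label{thm:scalar}
Suppose that Assumptions~\ref{as:input} and~\ref{as:smooth} hold, $q=1$ and $1\le p<\infty$. Let
\[
\alpha=\frac rm+\min\Big\{\frac1p,\ \frac12\Big(1-\frac rm\Big)_+\Big\}.
\]
There are $a,b\ge0$, depending only on $m,r,p$, such that for all $n\ge2$,
\begin{equation}\label{eq:main}
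n^{-\alpha}(\log n)^{-a}\lesssim e_n\lesssim n^{-\alpha}(\log n)^{b}.
\end{equation}
One can take $a=0$ if $r\ne m$, and $b=0$ if $p=1$ or $r\ge m$.
\end{theorem}

\begin{theorem}[Several outputs]\label{thm:vector}
Suppose that Assumptions~\ref{as:input} and~\ref{as:smooth} hold, $q\ge2$ and $1\le p<\infty$. Suppose also that $p\le q/2$ or $r\ge m/q$. Then~\eqref{eq:main} holds, for some $a,b\ge0$, with
\[
\alpha=\max\{r/m,\ 1/q\}.
\]
One can take $a=0$ if $r\ne m/q$, and $b=0$ if $p<q/2$ or $r\ge m/q$.
\end{theorem}

\begin{remark}
For deterministic methods the minimax error is $\asymp n^{-r/m}$ for all $p$ and $q$. The argument is standard and is included in the appendices.
\end{remark}

\paragraph{Properties of the optimal rates}
\begin{itemize}
\item For one output, $r<m$ and $p\le2$, the exponent is $\frac12+\frac r{2m}$. It exceeds both the deterministic exponent $r/m$ and the Monte Carlo limit $1/2$.
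\item For $r>m/q$, the plain surrogate $P$ is optimal up to a constant in the cube case. In contrast, randomization improves the computation of the mean at every smoothness.
\item For $W_1$ and two or more outputs, no method has a larger exponent than the better of the plain surrogate and plain Monte Carlo.
\item Moments and MMD are strictly easier than the distribution. In the cube case, let $\varphi$ be a Lipschitz map into a Hilbert space. Adding the sample mean of $\varphi(F)-\varphi(P)$ to $\int\varphi(P)\,d\lambda$ estimates $\int\varphi\,d\mu$ with root mean square error $O(n^{-r/m-1/2})$. This covers each fixed moment and the Gaussian kernel embedding, whereas $\alpha<r/m+1/2$ in both theorems.
\end{itemize}

\section{Examples}\label{sec:examples}

Table~\ref{tab} evaluates the exponents for two latent dimensions used in~\cite{PCENet}: $m=2$ for the double pendulum, which has two output angles, and $m=6$ for the PDE problems. The values of $r$ are illustrative. The entries are worst-case exponents over $\mathcal F$, and a particular response can be easier.

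\begin{table}[ht]
\centering
\caption{Optimal exponents, up to logarithmic factors in the error.}\label{tab}
\begin{tabular}{cccc|ccc}
\toprule
$m$&$r$&$q$&$p$&Law, deterministic&Law, randomized&Mean, randomized\\
\midrule
2&2&2&any&$1$&$1$&$3/2$\\
6&2&1&$1\le p\le3$&$1/3$&$2/3$&$5/6$\\
6&2&1&$6$&$1/3$&$1/2$&$5/6$\\
6&2&2&$1$&$1/3$&$1/2$&$5/6$\\
6&8&1&any&$4/3$&$4/3$&$11/6$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusions}

Under Assumptions~\ref{as:input} and~\ref{as:smooth}, we found the optimal exponent for computing a scalar output distribution in every $W_p$, $p<\infty$, and a vector output distribution in $W_1$. For one output, a sampling correction improves the exponent exactly when the smoothness is below the latent dimension. The bound~\eqref{eq:w1} applies to any surrogate, including a trained PCE in a latent space.

Three questions are left open. We have not determined the exponent when $2\le q<2p$ and $r<m/q$. We do not know which logarithmic factors are necessary. Finally, Proposition~\ref{prop:surrogate} is economical in evaluations, but we have not bounded its arithmetic cost.

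\begin{thebibliography}{99}
\bibitem{Bak} N.~S. Bakhvalov, On the approximate calculation of multiple integrals (1959), English translation in \emph{J. Complexity} 31 (2015).
\bibitem{BCGM} L. Bernard, A. Cohen, A. Guyader and F. Malrieu, Recursive estimation of a failure probability for a Lipschitz function, \emph{SMAI J. Comput. Math.} 8 (2022).
\bibitem{BCLY} J. Blanchet, H. Chen, Y. Lu and L. Ying, When can regression-adjusted control variates help? Rare events, Sobolev embedding and minimax optimality, \emph{NeurIPS} (2023).
\bibitem{BL} S. Bobkov and M. Ledoux, One-dimensional empirical measures, order statistics, and Kantorovich transport distances, \emph{Mem. Amer. Math. Soc.} 261 (2019).
\bibitem{CGI} C. Cannamela, J. Garnier and B. Iooss, Controlled stratification for quantile estimation, \emph{Ann. Appl. Stat.} 2 (2008).
\bibitem{CFG} V. Chernozhukov, I. Fern\'andez-Val and A. Galichon, Quantile and probability curves without crossing, \emph{Econometrica} 78 (2010).
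\bibitem{DFS} A. Ditkowski, G. Fibich and A. Sagiv, Density estimation in uncertainty propagation problems using a surrogate model, \emph{SIAM/ASA J. Uncertain. Quantif.} 8 (2020).
\bibitem{vdD} L. van den Dries, \emph{Tame Topology and O-minimal Structures}, Cambridge University Press, 1998.
\bibitem{PCENet} P. Fink Shustin, S. Ubaru, M.~J. Zimo\'n, S. Lu, V. Kalantzis, L. Horesh and H. Avron, PCE-Net: High dimensional surrogate modeling for learning uncertainty, arXiv:2202.05063.
\bibitem{FG} N. Fournier and A. Guillin, On the rate of convergence in Wasserstein distance of the empirical measure, \emph{Probab. Theory Related Fields} 162 (2015).
\bibitem{GNR} M.~B. Giles, T. Nagapetyan and K. Ritter, Multilevel Monte Carlo approximation of distribution functions and densities, \emph{SIAM/ASA J. Uncertain. Quantif.} 3 (2015).
\bibitem{HKLNX} R. Han, B. Kramer, D. Lee, A. Narayan and Y. Xu, An approximate control variates approach to multifidelity distribution estimation, \emph{SIAM/ASA J. Uncertain. Quantif.} 12 (2024).
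\bibitem{KU} D. Krieg and M. Ullrich, Approximation of functions: optimal sampling and complexity, arXiv:2602.02066.
\bibitem{NY} A.~S. Nemirovsky and D.~B. Yudin, \emph{Problem Complexity and Method Efficiency in Optimization}, Wiley, 1983.
\bibitem{Novak} E. Novak, \emph{Deterministic and Stochastic Error Bounds in Numerical Analysis}, Springer, 1988.
\bibitem{Sagiv} A. Sagiv, The Wasserstein distances between pushed-forward measures with applications to uncertainty quantification, \emph{Commun. Math. Sci.} 18 (2020).
\bibitem{WK} X. Wan and G.~E. Karniadakis, An adaptive multi-element generalized polynomial chaos method for stochastic differential equations, \emph{J. Comput. Phys.} 209 (2005).
\bibitem{Whitney} H. Whitney, A function not constant on a connected set of critical points, \emph{Duke Math. J.} 1 (1935).
\bibitem{XK} D. Xiu and G.~E. Karniadakis, The Wiener--Askey polynomial chaos for stochastic differential equations, \emph{SIAM J. Sci. Comput.} 24 (2002).
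\bibitem{Yomdin} Y. Yomdin, The geometry of critical and near-critical values of differentiable mappings, \emph{Math. Ann.} 264 (1983).
\end{thebibliography}

\appendix

\section{Upper Bounds}\label{app:upper}

\subsection{Construction of the Surrogate}

We work on one cell and remove one coordinate at a time. To make the induction close, we allow semialgebraic domains and approximations. On $[0,1]^0$, Lebesgue measure means the unit point mass.

\begin{lemma}\label{lem:local}
Let $S\subset[0,1]^k$, $P:S\to\R$ and $\xi:S\to[0,1]^m$ be semialgebraic of complexity at most $s$, and let $0<\eta\le\frac12$. There is a randomized procedure, depending only on these data, with the following property. Let $f:S\to\R$ satisfy
\begin{equation}\label{eq:gauge}
|f-P|\le1,\qquad |(f-P)(x)-(f-P)(\tilde x)|\le\|\xi(x)-\xi(\tilde x)\|_1\quad(x,\tilde x\in S).
\end{equation}
The procedure evaluates $f$ at no more than $C\log^k(1/\eta)$ points. It returns $Y:S\to\R$ and $\Xi\subset S$ with $|Y-f|\le C$ and $|\Xi|\le C\eta$, such that for every Borel $\psi\ge0$,
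\begin{equation}\label{eq:local}
\E\int_{S\setminus\Xi}\int_{\btw{Y(x),f(x)}}\psi(t)\,dt\,dx\le C\int_S\psi(f(x))\,dx .
\end{equation}
The constant $C$ depends only on $k,m,s$.
\end{lemma}

\begin{proof}
We use induction on $k$. For $k=0$, evaluate $f$ and take $Y=f$ and $\Xi=\emptyset$. Let $k\ge1$ and write $x=(x',y)$ with $y\in[0,1]$.

\emph{Step 1: monotone fibers.} Put $A=|\partial_yP|+\sum_i|\partial_y\xi_i|$. Call $(x',y)\in S$ regular if its fiber contains a neighborhood of $y$ on which $P$, the $\xi_i$ and $A$ are $C^1$ functions of $y$, each constant or strictly monotone. By Section~\ref{sec:semi}, the irregular points form a set of bounded complexity with finite fibers. We put this null set in $\Xi$ and let $Y=P$ there.

The regular part of each fiber consists of boundedly many open intervals. Sort them by their order in the fiber and by the direction of monotonicity of $A$. This gives boundedly many sets of bounded complexity, which we treat separately. After reflecting $y$ if necessary, we may therefore assume that each nonempty fiber is one open interval $I$, on which $P$ and the $\xi_i$ are monotone and $A$ is nonincreasing.

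Fix a fiber and drop $x'$ from the notation. For $y_1<y_2$ in $I$, monotonicity gives
\begin{equation}\label{eq:length}
(y_2-y_1)A(y_2)\le\int_{y_1}^{y_2}A\le m+2\qquad\text{if }|P(y_2)-P(y_1)|\le2 .
\end{equation}
By~\eqref{eq:gauge}, $f$ is locally Lipschitz on $I$ with $|f'|\le A$ a.e. The intermediate value theorem and the area formula give, for all $y_1<y_2$ in $I$,
\begin{equation}\label{eq:path}
\int_{\btw{f(y_1),f(y_2)}}\psi\le\int_{y_1}^{y_2}\psi(f(u))A(u)\,du .
\end{equation}
Let $J$ be the set of $y\in I$ such that $|P(u)-P(y)|<2$ for all $u\in I$ with $u>y$. It is a terminal subinterval of $I$, possibly empty.

\emph{Step 2: points outside $J$.} For $y\in I\setminus J$, let $y^*>y$ be the first point with $|P(y^*)-P(y)|=2$. Set
\[
Y(y)=\tfrac12\big(P(y)+P(y^*)\big).
\]
This uses no evaluation. Since $|f-P|\le1$, the value $Y(y)$ lies between $f(y)$ and $f(y^*)$, and $|Y(y)-f(y)|\le2$. By~\eqref{eq:path} and Fubini's theorem,
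\[
\int_{I\setminus J}\int_{\btw{Y(y),f(y)}}\psi\,dt\,dy
\le\int_I\psi(f(u))A(u)\,\big|\{y\in I\setminus J:y<u\le y^*\}\big|\,du
\le(m+2)\int_I\psi(f(u))\,du .
\]
The last inequality holds because each $y$ that is counted satisfies $(u-y)A(u)\le m+2$, by~\eqref{eq:length}.

\emph{Step 3: points in $J$.} Let $y_0(x')$ be the left endpoint of $J$ and $\rho(x')$ its length. If $\rho(x')\le\eta$, put $J$ in $\Xi$ and let $Y=P$ there. This adds at most $\eta$ to $|\Xi|$. Divide the other base points into the sets
\[
S_i=\{x':\rho(x')>\eta,\ 2^{-i-1}<\rho(x')\le2^{-i}\},\qquad 0\le i\le\log_2(1/\eta).
\]
Draw $U$ uniformly from $(0,1)$ and define the section $\pi_U(x')=(x',y_0(x')+U\rho(x'))$. The data $(S_i,P\circ\pi_U,\xi\circ\pi_U)$ have complexity bounded independently of $i$, $\eta$ and $U$, and $f\circ\pi_U$ satisfies~\eqref{eq:gauge} for these data. The induction hypothesis, with fresh randomness, gives $Y_i$ and $\Xi_i$. All choices are semialgebraic in the random parameters, and hence measurable.

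For $x'\in S_i$ and $y\in J$ set $Y(x',y)=Y_i(x')$. Add to $\Xi$ the intervals $J$ over $\Xi_i$; their total measure is at most $\sum_i2^{-i}C\eta\le2C\eta$. The number of evaluations is $O(\log^k(1/\eta))$. The oscillation of $f$ on $J$ is at most $4$, so $|Y-f|$ remains bounded.

To prove~\eqref{eq:local} on this part, use
\[
\btw{Y(x),f(x)}\subset\btw{Y_i(x'),f(\pi_Ux')}\cup\btw{f(\pi_Ux'),f(x)} .
\]
By induction, the first interval contributes at most
\[
\sum_i2^{-i}C\,\E\int_{S_i}\psi(f(\pi_Ux'))\,dx'
\le2C\sum_i\int_{S_i}\rho(x')\,\E\psi(f(\pi_Ux'))\,dx'\le2C\int_S\psi(f).
\]
By~\eqref{eq:path}, on each fiber the second interval contributes at most
\[
\frac1\rho\int_J\int_J\int_{\btw{y,\tilde y}}\psi(f(u))A(u)\,du\,dy\,d\tilde y
\le2\int_J\psi(f(u))A(u)(u-y_0)\,du\le2(m+2)\int_J\psi(f),
\]
where the last step is~\eqref{eq:length} with $y_1\downarrow y_0$. Integrating over $x'$ and adding Step~2 proves~\eqref{eq:local}.
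\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:surrogate}]
Rescale each cell to the unit cube. Apply Lemma~\ref{lem:local} to $F/\eps_0$ and $P/\eps_0$, with $k=m$ and $\xi$ the identity. Condition~\eqref{eq:gauge} follows from~\eqref{eq:poly}, and the complexity depends only on $m$ and $\ell$. Undo the scaling and join the cells. This gives $|Y-F|\le\eps:=C\eps_0$ with $C\ge1$, and $\lambda(\Xi)\lesssim\eta$.

Let $v(t)$ be the left side of~\eqref{eq:gap}. Summing~\eqref{eq:local} over the cells and using both density bounds gives $\int\psi v\,dt\lesssim\eps\int\psi\,d\mu$ for all Borel $\psi\ge0$. Now take $\psi$ to vanish on a null set that carries the singular part of $\mu$. It follows that $v\lesssim\eps g$ a.e.
\end{proof}

\subsection{From Distribution Functions to Quantiles}

Let $H:[-1,1]\to\R$ be Borel and put $e=H-G$. Let $I(t)$ be the set of $u\in(0,1)$ for which exactly one of $G(t)<u$ and $H(t)<u$ holds. For Borel $T\subset[-1,1]$ define $\Delta_T(u)=|\{t\in T:u\in I(t)\}|$. Then $|Q_H-Q_G|\le\Delta_{[-1,1]}$.

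\begin{lemma}\label{lem:quant}
For $1<p<\infty$, with the convention $0/0=0$,
\[
\|\Delta_T\|_p^p\lesssim\int_T\frac{|e(t)|^p}{g(t)^{p-1}}\,dt .
\]
\end{lemma}

\begin{proof}
Assume that the right side is finite. Let $p'=p/(p-1)$, and let $\varphi\ge0$ belong to $L^{p'}(0,1)$, extended by zero. Let $\mathcal M\varphi$ be its uncentered Hardy--Littlewood maximal function. The set $I(t)$ lies in an interval of length $|e(t)|$ with endpoint $G(t)$. Hence
\[
\int\varphi\Delta_T\le\int_T|e(t)|\,\mathcal M\varphi(G(t))\,dt
\le\Big(\int_T\frac{|e|^p}{g^{p-1}}\Big)^{1/p}\Big(\int\mathcal M\varphi(G(t))^{p'}g(t)\,dt\Big)^{1/p'} .
\]
The image of $g\,dt$ under $G$ is dominated by Lebesgue measure, because the interior of the interval $\{t:u_1\le G(t)\le u_2\}$ has $\mu$-measure at most $u_2-u_1$. The last factor is therefore at most $\|\mathcal M\varphi\|_{p'}\lesssim\|\varphi\|_{p'}$. The claim follows by duality.
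\end{proof}

\begin{lemma}\label{lem:cheeger}
In the cube case, $\theta(t):=\min\{G(t),1-G(t)\}\lesssim g(t)$ for a.e.\ $t$.
\end{lemma}

\begin{proof}
For $\delta>0$ let $\varphi=\min\{(F-t)_+,\delta\}$. Since $F$ is Lipschitz, $|\nabla\varphi|\lesssim\one\{t<F<t+\delta\}$ a.e. The $L^1$ Poincar\'e inequality on the cube and the density bounds give
\[
\delta\,G(t)\big(1-G(t+\delta)\big)\le\iint|\varphi(z)-\varphi(z')|\,d\lambda\,d\lambda\lesssim\int|\nabla\varphi|\,d\lambda\lesssim G(t+\delta)-G(t).
\]
Divide by $\delta$ and let $\delta\to0$ at a point where $G$ is differentiable.
\end{proof}

\subsection{Analysis of Algorithm~\ref{alg}}

We show that in the cube case, for $p\ge2$,
\begin{equation}\label{eq:algbound}
\big(\E W_p^p(\hat\mu,\mu)\big)^{1/p}\lesssim\Big(\frac{\eps\log N}{N}\Big)^{1/2}+\eps\Big(\frac{\log N}{N}\Big)^{1/p}.
\end{equation}

\emph{The weights.} We have $\lambda(\tau\le u)\le2u$. Thus $\Lambda\le\int_0^{1/\eps}\min(1,2/x)\,dx\lesssim\log N$. Define
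\[
\kappa(t)=\eps+\mu([t-3\eps,t+3\eps]),\qquad\text{so that}\qquad\int_{-1}^1\kappa\,dt\le8\eps .
\]
If $D_t(z)\ne0$, then $|F(z)-t|\le\eps$ and $|P(z)-t|\le2\eps$. In that case $\{P\le P(z)\}\subset\{F\le t+3\eps\}$ and $\{P\ge P(z)\}\subset\{F\ge t-3\eps\}$. Therefore
\begin{equation}\label{eq:weight}
w(z)\le\theta(t)+\kappa(t)\qquad\text{whenever }D_t(z)\ne0 .
\end{equation}

\emph{The error at one level.} Given $(Y,\Xi)$, the mean of $\hat G_j(t)$ is $G(t)-\int_\Xi D_t\,d\lambda=G(t)+O(\eta)$. Let $\zeta_j(t)$ be the deviation of $\hat G_j(t)$ from this conditional mean. The $\zeta_j(t)$ are independent. By~\eqref{eq:gap} and~\eqref{eq:weight}, for a.e.\ $t$,
\[
\E\zeta_j(t)^2\le\frac\Lambda N\,\E\int_{\Omega\setminus\Xi}wD_t^2\,d\lambda\le\sigma(t)^2:=C\,\frac{\Lambda\eps}N\big(\theta(t)+\kappa(t)\big)g(t).
\]
If the median of the $\zeta_j(t)$ exceeds $x\sigma(t)$ in absolute value, then so do at least $(R+1)/2$ of them. By Chebyshev's inequality this has probability at most $2^Rx^{-R-1}$.

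Let $H(t)$ be $G(t)$ plus this median, projected onto the interval of Step~3 of the algorithm, and put $e=H-G$. That interval contains $G(t)$, so projecting does not increase the error. Since $R+1>p\ge2$, we obtain
\begin{equation}\label{eq:moments}
\E|e(t)|^p\lesssim\sigma(t)^p,\qquad \E\,e(t)^2\lesssim\sigma(t)^2 .
\end{equation}
Medians and projections are $1$-Lipschitz in the maximum norm, so $|\hat G-H|\lesssim\eta$. Both $Q_{\hat G}$ and $Q_H$ take values in $[-1,1]$, so~\eqref{eq:rearr} gives $\|Q_{\hat G}-Q_H\|_p\lesssim\eta^{1/p}\lesssim\eps/N$. It remains to bound $\Delta_{[-1,1]}=\Delta_{T_1}+\Delta_{T_2}$, where
\[
T_1=\{t\in[-1,1]:\kappa(t)\le\theta(t)\},\qquad T_2=[-1,1]\setminus T_1 .
\]

\emph{Levels in $T_1$.} Here Lemma~\ref{lem:cheeger} gives $\sigma^2\lesssim(\Lambda\eps/N)g^2$. By Lemma~\ref{lem:quant} and~\eqref{eq:moments},
\[
\E\|\Delta_{T_1}\|_p^p\lesssim\Big(\frac{\Lambda\eps}N\Big)^{p/2}\int g\,dt\le\Big(\frac{\Lambda\eps}N\Big)^{p/2}.
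\]

\emph{Levels in $T_2$.} The projection ensures that $G(t-2\eps)\le H(t)\le G(t+2\eps)$. So $u\in I(t)$ implies $G(t-2\eps)<u\le G(t+2\eps)$, and hence $|t-Q_G(u)|\le2\eps$. It follows that $\Delta_{T_2}\le4\eps$. Lemma~\ref{lem:quant} with exponent $2$ now gives
\[
\E\|\Delta_{T_2}\|_p^p\lesssim\eps^{p-2}\int_{T_2}\frac{\sigma^2}g\,dt\lesssim\eps^{p-2}\,\frac{\Lambda\eps}N\int_{-1}^1\kappa\,dt\lesssim\frac{\Lambda\eps^p}N .
\]
This proves~\eqref{eq:algbound}.

\subsection{Proof of the Upper Bounds in Theorems~\ref{thm:scalar} and~\ref{thm:vector}}

We bound $(\E W_p^p)^{1/p}$, which dominates $\E W_p$. For bounded $n$ it suffices to return the point mass at $0$.

\emph{The cube case.} There are four situations.
\begin{itemize}
\item If $r\ge m/q$, use~\eqref{eq:plug} with $N\asymp n$.
\item If $r<m/q$ and $p\le q/2$, use~\eqref{eq:FG}.
\item If $q=p=1$ and $r<m$, use~\eqref{eq:w1} with $Y=P$ and $N\asymp n$. The error is $O(n^{-1/2-r/(2m)})$.
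\item If $q=1$, $p>1$ and $r<m$, use Algorithm~\ref{alg}. It makes $O(N\log^mN)$ evaluations, so we can take $N\asymp n/\log^mn$. The two terms in~\eqref{eq:algbound} have exponents $\frac12+\frac r{2m}$ and $\frac rm+\frac1p$, whose minimum is $\alpha$. For $p<2$ use $W_p\le W_2$; the value of $\alpha$ is the same as for $p=2$.
\end{itemize}

\emph{The Gaussian case.} Divide each unit lattice cube at distance $x$ from the origin into $\lceil1+x\rceil^m$ equal cubes. On each resulting cube the Gaussian density varies by a bounded factor. List these cubes by increasing distance from the origin. Their masses $\beta_j$ decay faster than any power of $j$.

After rescaling, each cube gives an instance of the cube case, with uniform constants. Let $\mu_j$ be its output law, and estimate it by $\hat\mu_j$ using $\lfloor n/(2j^2)\rfloor$ evaluations. The total is at most $n$. For every $j$, including those with a bounded budget, $\E W_p^p(\hat\mu_j,\mu_j)\lesssim(j^2/n)^{\alpha p}(\log n)^{bp}$. Mixing optimal couplings gives
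\[
\E W_p^p\Big(\sum_j\beta_j\hat\mu_j,\ \mu\Big)\le\sum_j\beta_j\,\E W_p^p(\hat\mu_j,\mu_j)\lesssim n^{-\alpha p}(\log n)^{bp}.
\]
The same argument extends the deterministic bound~\eqref{eq:plug} to Gaussian inputs. \qed

\section{Lower Bounds}\label{app:lower}

All functions in this section are supported in $(0,1)^m$, where the density of $\lambda$ is bounded below in both cases of Assumption~\ref{as:input}. We use one elementary fact. If at most one of several functions is nonzero at each point, then the H\"older seminorm of their sum is at most twice the largest of their seminorms.

\subsection{A Smooth Staircase}

\begin{lemma}\label{lem:stairs}
Let $L=2^{qmK}$ with an integer $K\ge1$. There are $F_0\in\frac12\mathcal F$ and $L$ disjoint congruent cubes of side at least $\frac12L^{-1/m}$, called plateaus, on each of which $F_0$ is constant. The $L$ values are at mutual distance at least $\delta_L$, where
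\[
\delta_L\asymp\begin{cases}L^{-1/q},&r<m/q,\\ L^{-1/q}(\log L)^{-r},&r=m/q,\\ L^{-r/m},&r>m/q.\end{cases}
\]
\end{lemma}

\begin{proof}
For $1\le j\le K$ put
\[
\gamma_j=\vartheta\,2^{j(q-m/r)},\qquad h_j=\gamma_j2^{-qj}=\vartheta\,2^{-jm/r},
\]
with $\vartheta$ chosen so that $\sum_j\gamma_j=\frac12$. Generation $0$ is the unit cube. To form generation $j$, divide each cube of generation $j-1$ into $2^{qm}$ equal subcubes, and shrink each about its center by the factor $1-\gamma_j$. The resulting cubes have side at least $\frac122^{-qj}$. Label the children $B$ of each parent by distinct vectors $v_B\in\{0,\dots,2^m-1\}^q$.

For $B$ of generation $j$, choose a smooth $\chi_B$ that equals $1$ on $B$ and is supported in the interior of the unshrunk subcube. The margin has width at least $h_j/4$. So we can arrange that the derivatives of $\chi_B$ of order $i$ are $O(h_j^{-i})$ for $0\le i\le\ell+1$. Define
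\[
F_0=c_0\sum_{j=1}^K\ \sum_{B\text{ of generation }j}h_j^r\,v_B\,\chi_B .
\]
Each term has $C^r$ norm $O(c_0)$. Since $h_j\le2^{-qj}$, we have $|F_0|\lesssim c_0$. The derivatives of positive order of $\chi_B$ vanish outside its margin, and all the margins are disjoint. This bounds the gradient of $F_0$ when $r=1$. When $r>1$ it bounds the derivatives of orders $1,\dots,\ell$ and, by the fact above, the H\"older seminorm. Hence $F_0\in\frac12\mathcal F$ for a small $c_0$ independent of $K$.

The plateaus are the cubes of generation $K$. On the one with ancestors $B_1,\dots,B_K$, the value of $F_0$ is $c_0\vartheta^r\sum_j2^{-jm}v_{B_j}$. By uniqueness of finite expansions in base $2^m$, these values are distinct points of $\delta_L\mathbb Z^q$, where
\[
\delta_L=c_0\vartheta^r2^{-Km}=c_0\vartheta^rL^{-1/q}.
\]
In the three cases of the lemma, $\vartheta$ is comparable to $1$, $1/K$ and $2^{-K(q-m/r)}$ respectively.
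\end{proof}

\subsection{Random Bumps on the Plateaus}

Errors made on different plateaus occur at separated output values, so they cannot cancel in $W_1$. The next lemma makes this precise.

\begin{lemma}\label{lem:bumps}
If $L=2^{qmK}\le2n$, then $e_n\gtrsim\min\{\delta_L,n^{-r/m}\}\,(L/n)^{1/2}$ for every $p$.
\end{lemma}

\begin{proof}
Since $W_p\ge W_1$, take $p=1$. Divide each plateau into $M$ equal cubic cells, where $M$ is the least $m$th power with $LM\ge2n$. Then $LM\asymp n$, and the cells have side $\asymp n^{-1/m}$. In the interior of cell $i$ place a rescaled copy $0\le\chi_i\le1$ of a fixed nonzero smooth bump. Then $c_i:=\int\chi_i\,d\lambda\gtrsim1/n$. Fix a unit vector $v\in\R^q$ and set
\[
F_\omega=F_0+A\,v\sum_i\omega_i\chi_i,\qquad A=c\min\{\delta_L,n^{-r/m}\},
\]
where the $\omega_i$ are independent fair bits. For a small constant $c\le\frac12$, every $F_\omega$ belongs to $\mathcal F$. Let $\mu_\omega$ be its output law.

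Fix a method and condition on its seed. Whenever it queries a point inside cell $i$, reveal $\omega_i$. At most $n$ bits are revealed, and given this information the other bits are still independent and fair. Form $\omega'$ by resampling those other bits. Then $\omega$ and $\omega'$ have the same conditional law and lead to the same output. By the triangle inequality,
\begin{equation}\label{eq:resample}
\E W_1(\hat\mu,\mu_\omega)\ge\tfrac12\,\E W_1(\mu_\omega,\mu_{\omega'}).
\end{equation}

Let $y_1,\dots,y_L$ be the plateau values. For any signs $s_l$, the function
\[
\varphi(y)=\sum_ls_l\big(\delta_L/2-|y-y_l|\big)_+
\]
is $1$-Lipschitz. On cell $i$ of plateau $l$ we have $\varphi(F_\omega)=s_l(\delta_L/2-A\omega_i\chi_i)$, and outside the cells $F_\omega=F_{\omega'}$. Optimizing over the signs gives
\[
W_1(\mu_\omega,\mu_{\omega'})\ge A\sum_l|X_l|,\qquad X_l=\sum_{i\text{ in plateau }l}c_i(\omega_i-\omega_i').
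\]
Let $M_l\le M$ be the number of unrevealed bits in plateau $l$, so that $\sum_lM_l\ge LM/2$. Conditionally, $\E X_l^2\gtrsim M_l/n^2$ and $\E X_l^4\le3(\E X_l^2)^2$. H\"older's inequality then gives $\E|X_l|\gtrsim\sqrt{M_l}/n\ge M_l/(n\sqrt M)$. Summing over $l$ shows that the right side of~\eqref{eq:resample} is $\gtrsim A/\sqrt M\asymp A(L/n)^{1/2}$. Finally, the worst-case error is at least the average over $\omega$ and the seed.
\end{proof}

\subsection{Proof of the Lower Bounds in Theorems~\ref{thm:scalar} and~\ref{thm:vector}}

Since $e_n$ is nonincreasing, we may assume that $n$ is large. Lemma~\ref{lem:bumps} with $L\asymp n$ gives
\[
e_n\gtrsim n^{-\max\{r/m,\,1/q\}},
\]
with an extra factor $(\log n)^{-r}$ when $r=m/q$. This proves the lower bound in Theorem~\ref{thm:vector}, and in Theorem~\ref{thm:scalar} when $r\ge m$.

Now let $q=1$ and $r<m$. Taking $L\asymp n^{r/m}$ gives $\delta_L\asymp n^{-r/m}$, so
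\begin{equation}\label{eq:low1}
e_n\gtrsim n^{-r/m-(1-r/m)/2}.
\end{equation}
For the second bound, divide the unit cube into $M\asymp n$ equal cells with $M\ge2n$. Take bumps $\chi_i$ as before and $A=cn^{-r/m}$. Let $F=0$ with probability $\frac12$, and otherwise let $F=A\chi_i$ for a uniformly random $i$. For a fixed seed, the run on $F=0$ misses the interiors of at least half of the cells. For each missed cell $i$, the method returns the same answer on $0$ and on $A\chi_i$. The output laws of these two functions are at $W_p$ distance $A\|\chi_i\|_{L^p(\lambda)}\gtrsim An^{-1/p}$. By the triangle inequality and averaging,
\begin{equation}\label{eq:low2}
e_n\gtrsim n^{-r/m-1/p}.
\end{equation}
The larger of the bounds~\eqref{eq:low1} and~\eqref{eq:low2} is $n^{-\alpha}$. \qed

\begin{remark}
A deterministic method cannot distinguish $0$ from $Av\sum_i\chi_i$, where $v\in\R^q$ is a unit vector and the sum is over all missed cells. The two output laws are at $W_1$ distance $\gtrsim n^{-r/m}$. This is the deterministic lower bound stated in Section~\ref{sec:method}.
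\end{remark}

\end{document}
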